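# The Price of Not Tuning to the Loss in Heavy-Tailed Mean Estimation and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Gaussian noise, the sample mean and the least squares estimator are minimax optimal for every contrast and every norm at once. Sub-Gaussian estimators for heavy-tailed data are instead built for one given loss. We show that this form of tuning cannot be removed, and we determine its price. For a $d$-dimensional mean with bounded covariance, confidence level $1-e^{-z}$ and sample size $n\gtrsim d+z$, the best estimator that is not told the norm exceeds the Gaussian error by a factor of exact order
$$1+\left\{\frac{d}{z\log(e+d/z)}\right\}^{1/4},$$
however large $n$ is. We also find the exact order under $q>2$ moments. If only linear contrasts matter and the failure probability is at least $d^{-1/2}$, no estimator beats the Chebyshev bound of the sample mean by more than a constant. The lower bound for norms extends to linear regression with every design matrix. The upper bounds come from a tuning-free estimator based on a matrix censored equation, which uses neither the noise level, nor $q$, nor the loss.

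**Keywords:** Censored equation; Gauss–Markov theorem; Heavy tails; Minimax lower bounds; Tuning parameters

## 1 Introduction

An estimated parameter vector is seldom used for a single purpose. One user reads off its coordinates, another forms a contrast, and a third predicts at new covariate values. With Gaussian data this causes no difficulty: the error of least squares is a Gaussian vector, and every user receives an optimal guarantee. With heavy-tailed data, least squares guarantees only polynomial tails, and one would like a robust replacement with the same versatility.

Since Catoni (2012), Gaussian deviation bounds have been recovered under weak moment conditions, one loss at a time. For the Euclidean norm see Lugosi and Mendelson (2019a) and Hopkins (2020). For other norms see Lugosi and Mendelson (2019b) and Bartl and Mendelson (2025), whose procedures take the norm as an input. The direction-dependent bound of Lugosi and Mendelson (2024) holds for all directions on one event, and so contains a term of order $\sqrt{d/n}$ for isotropic data.

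A second line of work removes tuning parameters. Wang, Zheng, Zhou and Zhou (2021) choose Huber's threshold $\tau$ from residuals $r_i$ through the censored equation
$$\sum_{i=1}^n \frac{\min(r_i^2,\tau^2)}{\tau^2}=K. \tag{1}$$
At confidence level $1-e^{-z}$ they take $K=z$ for a scalar mean and $K\approx d+z$ in regression. Lee and Valiant (2022) use an equation of the same form to attain the sharp constant for a scalar mean. Tajdini et al. (2026) adapt to the noise scale and moment order in regression, for the prediction norm. Devroye et al. (2016) showed that dependence on the confidence level cannot be removed when the variance is unknown.

This paper asks whether dependence on the loss can be removed. We require only that each fixed loss be small with high probability, as it is for least squares under Gaussian noise. The Euclidean results give this up to a factor $\sqrt{1+d/z}$, and we know of no earlier lower bound that rules out a constant.

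We prove three things. First, we determine the optimal factor for mean estimation. Not knowing the loss costs as much as having about $\sqrt{dz/\log(e+d/z)}$ observations corrupted by an adversary. Secondly, a matrix version of (1) attains this factor. Up to a logarithm, its right-hand side is the geometric mean of the two usual choices $z$ and $d+z$. Thirdly, the obstruction is present in regression for every design matrix. Thus the Gauss–Markov phenomenon, in which one estimator is best for all contrasts, has no counterpart for deviations.

Section 2 treats mean estimation and Section 3 treats regression. Section 4 summarizes, and all proofs are in the Appendix. Throughout, $0<\delta\le 0.1$, $z=\log(1/\delta)$ and $q\ge2$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $q$.

## 2 Mean estimation without knowledge of the loss

### 2.1 Motivation and minimax rates

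**Condition 1.** The vectors $X_1,\dots,X_n\in\mathbb R^d$ are i.i.d. with mean $\mu$, and $\mathbb E|\langle u,X_1-\mu\rangle|^q\le\sigma^q$ for every unit vector $u$.

We estimate $\theta^*=\sqrt n\,\mu$. For $N(\mu,\sigma^2\mathbf I)$ data, the error of $\sqrt n\bar X_n$ is $\sigma G$ with $G\sim N(0,\mathbf I_d)$. For a seminorm $\mathcal N$, let $r_\delta(\mathcal N)$ be the $(1-\delta)$-quantile of $\mathcal N(G)$. An estimator $\widehat\theta$ has *ratio* $\Gamma$ if, under every distribution in the model,
$$\mathbb P\{\mathcal N(\widehat\theta-\theta^*)>\Gamma\sigma\, r_\delta(\mathcal N)\}\le\delta\quad\text{for every seminorm }\mathcal N. \tag{2}$$
It has *contrast radius* $R$ if, under every distribution in the model,
$$\mathbb P\{|\langle u,\widehat\theta-\theta^*\rangle|>R\sigma\|u\|_2\}\le\delta\quad\text{for every }u\in\mathbb R^d. \tag{3}$$
The quantifiers over $\mathcal N$ and $u$ are outside the probability.

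Let $\Gamma^*$ and $R^*$ be the infima over all estimators. These may be randomized and may depend on $(\sigma,q,\delta)$. For Gaussian data, $\Gamma^*\asymp1$ and $R^*\asymp\sqrt z$. Under Condition 1 with $n\gtrsim z$, an estimator that is told $u$ also achieves radius $C\sqrt z$.

A heuristic example shows the difficulty. Let $q=2$, $\sigma=1$, and let $s\in\{\pm1\}^d$ be unknown. With probability $N/n$ let $X=\sqrt{nd/N}\,s_Je_J$ for a uniform index $J$, and otherwise let $X=0$. Then $\theta^*=\sqrt{N/d}\,s$.

Keeping the nonzero observations gives an $\ell_\infty$-error of $\sqrt{d/N}$, against the Gaussian value of about $\sqrt{\log d}$. Discarding them gives an error of $\sqrt N$ in the direction of $s$, against the Gaussian value $\sqrt z$. The two ratios balance at $N\approx\sqrt{dz/\log d}$. Accordingly, define
$$\Lambda=\log(e+d/z),\qquad k=\sqrt{dz/\Lambda},\qquad \omega_n(x)=\sqrt x\,(x/n)^{1/2-1/q}.$$

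**Theorem 1.** There is an absolute constant $C_0$ with the following property. Assume Condition 1 and $n\ge C_0(d+z)$. If $q>2$, assume also $z\le d^{0.9}$. Then
$$\Gamma^*\asymp 1+\frac{\omega_n(k)}{\sqrt z}=1+\sqrt{\frac kz}\left(\frac kn\right)^{1/2-1/q}. \tag{4}$$

**Remark 1.** Theorem 1 has the following consequences.

(i) For $q=2$, we have $\Gamma^*\asymp1+\{d/(z\Lambda)\}^{1/4}$. At 95% confidence this is of order $(d/\log d)^{1/4}$ for large $d$, whatever the sample size.

(ii) For $q>2$ and fixed $\delta$, a bounded ratio is attainable if and only if $n$ is at least of order $(d/\log d)^{(q-1)/(q-2)}$. The exponent is $2$ under three moments and $3/2$ under four. When $n\asymp d$, no fixed number of moments suffices.

(iii) On the scale of $\mu$, the extra error for a unit contrast is $\sigma(k/n)^{1-1/q}$. This is the order of the error caused by $k$ adversarial outliers (Steinhardt, Charikar and Valiant, 2018).

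The obstruction persists when the only losses are linear contrasts.

**Theorem 2.** Assume Condition 1 with $q=2$, and $n\ge C_0(d+z)$. Then
$$(R^*)^2\asymp\min\{1/\delta,\;z+k\}.$$

Hence an estimator with sub-Gaussian accuracy in every fixed direction exists only when $z\gtrsim d$. For $\delta\ge d^{-1/2}$ we have $R^*\asymp\delta^{-1/2}$. In that range the sample mean is optimal up to a constant among all estimators, with no restriction to linear or unbiased ones.

### 2.2 A tuning-free optimal estimator

Put $Z_i=X_i/\sqrt n$ and $\mathbf B_i=\mathbf I/n$. The residuals at $\theta$ are $r_i=Z_i-\mathbf B_i\theta$. We replace (1) by
$$S(\tau;r):=\max_{\mathbf M\succeq0,\ \operatorname{tr}\mathbf M=1}\ \sum_{i=1}^n\frac{\min(r_i^\intercal\mathbf Mr_i,\tau^2)}{\tau^2}=K,\qquad K=128z+k. \tag{5}$$
Precisely, let $\widehat\tau=\inf\{\tau>0:S(\tau;r)\le K\}$. By the minimax theorem,
$$S(\tau;r)=\min_{w\in[0,1]^n}\Big\{\sum_i(1-w_i)+\tau^{-2}\Big\|\sum_iw_ir_ir_i^\intercal\Big\|_{\rm op}\Big\}.$$
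Let $w$ be a measurably chosen minimizer at $\tau=\widehat\tau$. If $\widehat\tau=0$, at most $K$ residuals are nonzero, and we take $w_i=I(r_i=0)$. In both cases
$$\sum_i(1-w_i)\le K,\qquad \Big\|\sum_iw_ir_ir_i^\intercal\Big\|_{\rm op}\le K\widehat\tau^{\,2}. \tag{6}$$

Start from $\theta=\sum_iZ_i$. Repeat $\lceil z\rceil+1$ times: compute $(\widehat\tau,w)$ from the current residuals, and replace $\theta$ by $\theta+\sum_iw_ir_i$. Call the output $\widehat\theta$. Each iteration can be carried out by semidefinite programming.

**Theorem 3.** Under the assumptions of Theorem 1, $\widehat\theta$ has ratio at most $C\{1+\omega_n(k)/\sqrt z\}$. Moreover, $\|\widehat\theta-\theta^*\|_2\le C\sigma\sqrt{d+z}$ with probability at least $1-\delta$.

The only input besides the data is $\delta$. The same estimator is therefore optimal for all $\sigma$ and $q$, and it keeps the optimal Euclidean rate.

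**Remark 2.** Reweighting to reduce the largest eigenvalue of the empirical covariance is a standard device. It is known to give the Euclidean sub-Gaussian rate when about $z$ points or blocks are discarded (Diakonikolas, Kane and Pensia, 2020; Depersin and Lecué, 2022). We borrow the duality and the Gaussian rounding argument from that work. The calibration of $K$ and the guarantee for all losses are new here.

## 3 Linear regression with an arbitrary design

Consider $Y=\mathbf X\beta^*+\varepsilon$, where $\mathbf X\in\mathbb R^{n\times d}$ is fixed and has rank $d$.

**Condition 2.** The errors are independent, with $\mathbb E\varepsilon_i=0$ and $\mathbb E|\varepsilon_i|^q\le\sigma^q$. They may be skewed and need not be identically distributed.

Set $\theta^*=(\mathbf X^\intercal\mathbf X)^{1/2}\beta^*$, and let $x_i^\intercal$ be the rows of $\mathbf X(\mathbf X^\intercal\mathbf X)^{-1/2}$. Then $\mathbb EY_i=x_i^\intercal\theta^*$ and $\sum_ix_ix_i^\intercal=\mathbf I$. Under $N(0,\sigma^2)$ errors, the least squares error is again $\sigma G$. Define $\Gamma^*(\mathbf X)$ and $R^*(\mathbf X)$ through (2) and (3).

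**Theorem 4.** Assume Condition 2, and let $k_n=\sqrt{dz/\log(e+n/z)}$. For every $\mathbf X$ of rank $d$:

(i) $\Gamma^*(\mathbf X)\gtrsim1+\omega_n(k_n)/\sqrt z$;

(ii) if $q=2$, then $R^*(\mathbf X)^2\gtrsim\min\{\sqrt d,\ d/(n\delta)\}$.

For $q=2$ and the level $z=\log n$ used by Wang et al. (2021), part (ii) gives $R^*(\mathbf X)\gtrsim d^{1/4}$, against the Gaussian value $\sqrt{\log n}$. If $n\asymp d$ and $\delta\ge d^{-1/2}$, it shows that least squares has the optimal contrast radius up to a constant.

For the upper bound, run the procedure of Section 2.2 with $Z_i=Y_ix_i$ and $\mathbf B_i=x_ix_i^\intercal$. It then starts at least squares. Let $h=\max_i\|x_i\|_2^2$ be the largest leverage.

**Theorem 5.** Assume Condition 2 with $q=2$, and $1/h\ge C_0(d+z)$. Then $\widehat\theta$ has ratio at most $C[1+\{d/(z\Lambda)\}^{1/4}]$. If also $n\le d^A$ and $z\le d^{0.9}$, then
$$\Gamma^*(\mathbf X)\asymp\left(\frac d{z\log d}\right)^{1/4},$$
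with constants depending only on $A$.

**Remark 3.** These statements are conditional on the design, and the loss may depend on it, as the largest error in the fitted values does. They do not preclude better bounds that average over a light-tailed random design.

**Remark 4.** The lower bounds adapt the fingerprinting, or score attack, idea from differential privacy (Bun, Ullman and Vadhan, 2014; Cai, Wang and Zhang, 2023). An estimator that is accurate in the direction of the signal must correlate with the few informative observations. Here that correlation is limited by accuracy in other losses, which takes the place of a privacy constraint.

## 4 Summary

The censored equation frees a robust estimator from the noise level and from the number of moments. No method frees it from the loss at constant cost, and Theorems 1 and 2 give the exact cost for the mean. In regression the lower bound holds for every design. We have matched it under finite variance and small leverage. Matching it for other designs or for $q>2$ remains open, as does the range $z>d^{0.9}$ of Theorem 1 when $q>2$. The numerical constants have not been optimized.

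# Appendix

By scaling, we take $\sigma=1$. Write $\psi_s(x)=\operatorname{sign}(x)\min(|x|,s)$.

## A Proofs of Results in Section 2

### A.1 Preliminaries

Besides Bernstein's inequality, Gaussian concentration, symmetrization and contraction, we use four known facts. The $\xi_i$ below are independent.

**(F1)** If $U=\sup_f\sum_if(\xi_i)$ over a class with $0\le f\le s$, then $U\le2\mathbb EU+2sy$ with probability at least $1-e^{-y}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). A sum $U$ of independent indicators satisfies $\mathbb P(U\ge x)\le(e\,\mathbb EU/x)^x$ for all real $x>0$.

**(F2)** If $W=\sup_f\sum_i\{f(\xi_i)-\mathbb Ef(\xi_i)\}$ over a class with $|f|\le s$ and $\sum_i\operatorname{var}f(\xi_i)\le1$, then $W\le2\mathbb EW+C(\sqrt y+sy)$ with probability at least $1-e^{-y}$ (Klein and Rio, 2005).

**(F3)** For independent bounded $d\times d$ matrices $\mathbf A_i\succeq0$ and $\eta>0$, the matrix Laplace transform method (Tropp, 2012) gives
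$$\mathbb E\Big\|\sum_i\mathbf A_i\Big\|_{\rm op}\le\eta^{-1}\Big\{\log d+\Big\|\sum_i\mathbb E(e^{\eta\mathbf A_i}-\mathbf I)\Big\|_{\rm op}\Big\}.$$

**(F4)** Every compact $T\subset\mathbb R^d$ has subsets $T_j$ with $|T_j|\le2^{2^j}$ and $\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\le C\,\mathbb E\sup_{t\in T}\langle t,G\rangle$. This is the majorizing measure theorem (Talagrand, 2014).

### A.2 Proof of Theorem 3

We work in a setting that also covers regression. Let $Z_i=\mathbf B_i\theta^*+\xi_i$, where $0\preceq\mathbf B_i\preceq h\mathbf I$, $\sum_i\mathbf B_i=\mathbf I$ and $1/h\ge C_0(d+z)$. The $\xi_i$ are independent and centered. For every unit $u$, the variables $a_i=\langle u,\xi_i\rangle$ satisfy
$$\sum_i\mathbb Ea_i^2\le1,\qquad\sum_i\mathbb E|a_i|^q\le h^{q/2-1}=\omega^qK^{1-q},\quad\text{where }\omega:=\sqrt K(Kh)^{1/2-1/q}. \tag{7}$$
Condition 1 gives this with $h=1/n$. Since $K\le129(d+z)$, we may choose $C_0$ so that $Kh\le1/100$.

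Put $\Gamma=1+\omega/\sqrt z$. Since $\omega\le\omega_{1/h}(k)+C\sqrt z$, it suffices to prove that the ratio is at most $C\Gamma$.

*Step 1 (The censored equation).* For $t>0$, let $U_t=\sup_{\|u\|_2=1}\sum_i\min(a_i^2/t^2,1)$. Call $t$ *admissible* if $\mathbb EU_t\le K/64$. In that case (F1) gives $U_t\le K/16$ with probability at least $1-\delta^2$. Work on this event.

For $g\sim N(0,\mathbf M)$ with $\operatorname{tr}\mathbf M=1$, the inequality $\mathbb E\min(\chi_1^2,1)\ge1/2$ yields
$$\sum_i\min(\xi_i^\intercal\mathbf M\xi_i/t^2,1)\le2\,\mathbb E_g\sum_i\min(\langle g,\xi_i\rangle^2/t^2,1)\le2\,\mathbb E_g\max(1,\|g\|_2^2)\,U_t\le K/4.$$
For any $\theta$, write $\Delta=\theta-\theta^*$. Then $r_i=\xi_i-\mathbf B_i\Delta$ and $\sum_i\|\mathbf B_i\Delta\|_2^2\le h\|\Delta\|_2^2$. Hence $S(\tau;r)\le K/2+2h\|\Delta\|_2^2/\tau^2$ for $\tau\ge t$, and so $K\widehat\tau^{\,2}\le Kt^2+4h\|\Delta\|_2^2$. By (6), the weights computed at $\theta$ satisfy
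$$L:=\Big\|\sum_iw_i\xi_i\xi_i^\intercal\Big\|_{\rm op}\le2Kt^2+10h\|\Delta\|_2^2. \tag{8}$$

*Step 2 (Two admissible values).* Symmetrization and contraction give $\mathbb EU_t\le t^{-2}+4\sqrt d/t$. Thus $t_1=C\sqrt{d+K}/K$ is admissible.

Let $\kappa=\sqrt d\,\omega/K$. We claim that $t_2=C\sqrt{(1+\kappa^2)/K}$ is admissible too. For $q=2$ it equals $t_1$, so suppose $q>2$.

By (7), $\sum_i\mathbb E\|\xi_i\|_2^q\le K\kappa^q$. Therefore $\sum_i\mathbb P(\|\xi_i\|_2>x\kappa)\le Kx^{-q}$ for $x>0$. With $\mathbf A_i=\xi_i\xi_i^\intercal I(\|\xi_i\|_2\le12\kappa)$, it follows that
$$\mathbb EU_t\le K/144+t^{-2}\,\mathbb E\Big\|\sum_i\mathbf A_i\Big\|_{\rm op}.$$
Take $\ell=(\log d)/40$ and $\eta=\ell/(144\kappa^2)$. Then
$$e^{\eta\mathbf A_i}-\mathbf I\preceq\eta\{e+e^\ell I(\|\xi_i\|_2>\kappa/\sqrt\ell)\}\,\xi_i\xi_i^\intercal.$$
Hölder's inequality and (7) give
$$\sum_i\mathbb E\,a_i^2I(\|\xi_i\|_2>\kappa/\sqrt\ell)\le(\omega^qK^{1-q})^{2/q}(K\ell^{q/2})^{1-2/q}=\ell^{q/2-1}\kappa^2K/d.$$
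Since $z\le d^{0.9}$, we have $K/d\le129d^{-0.05}$, so $e^\ell\ell^{q/2-1}K/d\le C$. Now (F3) gives $\mathbb E\|\sum_i\mathbf A_i\|_{\rm op}\le C(1+\kappa^2)$, which proves the claim.

*Step 3 (Euclidean error).* One iteration maps $\Delta$ to
$$\Delta^+=\sum_iw_i\xi_i+\sum_i(1-w_i)\mathbf B_i\Delta. \tag{9}$$
The second sum has norm at most $Kh\|\Delta\|_2$. For a unit $u$ and $s>0$, let $n_s=\#\{i:|a_i|>s\}$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_iw_ia_i\Big|\le\Big|\sum_i\psi_s(a_i)\Big|+\sum_i(1-w_i)|\psi_s(a_i)|+\sqrt{n_sL}. \tag{10}$$

Take $s=t_1$. We have $|\sum_i\mathbb E\psi_s(a_i)|\le1/s$, and the expected supremum over $u$ of the centered sum is at most $2\sqrt d$. By (F2), the first term of (10) is at most $C\sqrt{d+K}$ for all $u$, with probability at least $1-\delta^2$. By Markov's inequality, the initial error is at most $\sqrt d/\delta$ with probability at least $1-\delta^2$.

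Let $\mathcal G$ be the intersection of these two events with $\{U_{t_1}\le K/16\}$ and $\{U_{t_2}\le K/16\}$. Then $\mathbb P(\mathcal G^c)\le4\delta^2\le\delta/2$. On $\mathcal G$ we have $n_{t_1}\le K$ for every $u$. Thus (8)–(10) give
$$\|\Delta^+\|_2\le C\sqrt{d+z}+(\sqrt{10Kh}+Kh)\|\Delta\|_2\le C\sqrt{d+z}+\|\Delta\|_2/3.$$
From iteration $\lceil z\rceil$ onward, the error is therefore at most $C\sqrt{d+z}$. This proves the Euclidean bound.

*Step 4 (A fixed direction at all levels).* We show that, for each unit $u$ and all $y\ge z$,
$$\mathbb P\big[\mathcal G\cap\{|\langle u,\widehat\theta-\theta^*\rangle|>C\Gamma\sqrt y\}\big]\le4e^{-y}. \tag{11}$$
Put $\rho=e+d/z=e^\Lambda$. For $y>z\rho$, Step 3 already gives (11), so let $y\le z\rho$.

Consider the last iteration on $\mathcal G$. The second sum in (9) has norm at most $CK\sqrt h\le C\omega\le C\Gamma\sqrt y$. Since $K\ge k$, we have $\kappa\le\Gamma\sqrt\Lambda$. Hence (8) with $t=t_2$ gives $L\le C\Gamma^2\Lambda$.

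Now apply (10) with $s=\Gamma/\sqrt y$. By Bernstein's inequality, its first term is at most $1/s+C(\sqrt y+sy)\le C\Gamma\sqrt y$, except with probability $2e^{-y}$.

Its second term is at most $\omega+\sum_i|\psi_s(a_i)|I(|a_i|>\omega/K)$. By (7), this last sum has mean at most $\omega$. By (F1), the term is at most $3\omega+2sy\le5\Gamma\sqrt y$, except with probability $e^{-y}$.

For the third term, use (7) together with $\Gamma\ge\omega/\sqrt z$, $K\ge z\sqrt{\rho/\Lambda}$ and $y\le z\rho$. These give
$$\mathbb En_s\le(yz)^{q/2}K^{1-q}\le y\,\Lambda^{(q-1)/2}\rho^{-1/2}.$$
Choose $C_1\ge4$ so large that $x=C_1y/\Lambda$ satisfies $e\,\mathbb En_s/x\le\rho^{-1/4}$. By (F1), $\mathbb P(n_s\ge x)\le e^{-C_1y/4}\le e^{-y}$. When $n_s<x$, we have $\sqrt{n_sL}\le C\Gamma\sqrt y$. This proves (11).

*Step 5 (Seminorms).* Write $\mathcal N(v)=\max_{t\in T}\langle t,v\rangle$ with $T$ compact and symmetric, and let $D_T=\max_T\|t\|_2$. Take $T_j$ from (F4), and let $\pi_jt$ be a point of $T_j$ nearest to $t$. If $j_0$ is the least integer with $2^{j_0}\ge z$, then
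$$t=\pi_{j_0}t+\sum_{j>j_0}(\pi_jt-\pi_{j-1}t).$$
At most $2^{2^{j+1}}$ vectors occur at level $j$. Apply (11) to the direction of each, with $y=5\cdot2^j$. The total failure probability is at most $\sum_{j\ge j_0}4e^{-3\cdot2^j}\le\delta/2$. So, with probability at least $1-\delta$,
$$\mathcal N(\widehat\theta-\theta^*)\le C\Gamma\{D_T\sqrt z+\mathbb E\mathcal N(G)\}.$$
Finally, $r_\delta(\mathcal N)\ge D_T\Phi^{-1}(1-\delta/2)\gtrsim D_T\sqrt z$. Also $r_\delta(\mathcal N)$ is at least the median of $\mathcal N(G)$, which is at least $\mathbb E\mathcal N(G)-D_T$. The expression in braces is therefore at most $Cr_\delta(\mathcal N)$. □

### A.3 A lower bound lemma

Both models contain Gaussian distributions with variance $c>0$. A two-point comparison therefore gives
$$R^*\gtrsim\sqrt z,\qquad\Gamma^*\ge R^*/\sqrt{2z}\gtrsim1. \tag{12}$$
Since $\omega_n(x)\le\sqrt x+x/\sqrt n$ and $n\ge d$, this proves all our lower bounds when $z>d$ or $d$ is bounded. From now on, $z\le d$ and $d$ exceeds a large absolute constant. By (12), we may also assume $\Gamma\ge1$ and $R\ge\sqrt z$, at the cost of a constant factor.

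**Lemma 1.** Let $b\sim N(0,\mathbf I_d)$, and let $\theta^*$ be an odd, 1-Lipschitz function of $b$ with $\mathbb P(\langle\theta^*,b\rangle\ge\omega\sqrt d)\ge0.9$ for some $\omega>0$. Let $v_1,\dots,v_p$, $p\ge d$, be fixed vectors of norm at most one, and put $\Lambda_p=\log(e+p/z)$. Suppose the data $\mathcal D$ satisfy
$$\operatorname{cov}(b\mid\mathcal D)\preceq\mathbf I,\qquad\bar b:=\mathbb E(b\mid\mathcal D)=\sum_{j=1}^pc_jv_j,\qquad\mathbb E\sum_j(|c_j|+|c_j|^3)\le CN. \tag{13}$$
Let $\widehat\theta$ be a possibly randomized function of $\mathcal D$. Read (2) and (3) conditionally on each value of $b$.

(a) If (2) holds and $N\le\sqrt{dz/\Lambda_p}$, then $\Gamma\sqrt z\gtrsim\omega$.

(b) If (3) holds, $N\le\sqrt{dz/\Lambda_p}$ and $z\ge20\Lambda_p$, then $R\gtrsim\omega$.

(c) If (3) holds, then $R\gtrsim\omega\sqrt d/(\sqrt d+N+\delta p)$.

**Proof.** Include any randomization in $\mathcal D$.

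*Step 1 (The signal direction).* Let $\mathcal K$ be a fixed set with $\mathbb P(\widehat\theta\in\mathcal K)\ge1/2$, and put
$$D=\sup_{f\in\mathcal K}\|f\|_2+\mathbb E\sup_{f\in\mathcal K}|\langle f,\bar b\rangle|.$$
Conditioning on $\mathcal D$ and using the covariance bound in (13), we get $\mathbb E\{|\langle\widehat\theta,b\rangle|I(\widehat\theta\in\mathcal K)\}\le D$. Since (3) holds conditionally on $b$, we may apply it with $u=b$. Each of the following inequalities thus fails with probability at most $0.1$:
$$|\langle\widehat\theta,b\rangle|I(\widehat\theta\in\mathcal K)\le10D,\quad|\langle\widehat\theta-\theta^*,b\rangle|\le R\|b\|_2,\quad\|b\|_2\le4\sqrt d,\quad\langle\theta^*,b\rangle\ge\omega\sqrt d.$$
With positive probability they all hold and $\widehat\theta\in\mathcal K$. Hence
$$\omega\sqrt d\le10D+4R\sqrt d. \tag{14}$$
Under (2), this applies with $R=\Gamma\sqrt{2z}$. It remains to choose $\mathcal K$.

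*Step 2 (A sparse seminorm).* Let $\|f\|_{(m)}$ be the largest Euclidean norm of the projection of $f$ onto the span of $m$ of the $v_j$. Take a $1/2$-net of the unit sphere of each span. This gives a set $\mathcal U$ of unit vectors with
$$\|f\|_{(m)}\le2\max_{u\in\mathcal U}|\langle u,f\rangle|,\qquad|\mathcal U|\le(5ep/m)^m\le e^{8m\Lambda_p}, \tag{15}$$
provided $z/(40\Lambda_p)\le m\le p$.

We use Maurey's sampling argument. Let $\tilde b$ be the average of $m$ independent copies of $\|c\|_1\operatorname{sign}(c_J)v_J$, where $\mathbb P(J=j)\propto|c_j|$. It has mean $\bar b$, lies in the span of $m$ of the $v_j$, and has second moment at most $(1-1/m)\|\bar b\|_2^2+\|c\|_1^2/m$. Therefore
$$|\langle f,\bar b\rangle|\le\|f\|_{(m)}\big\{\|\bar b\|_2I(m>1)+\|c\|_1/\sqrt m\big\}. \tag{16}$$
Note that $\mathbb E\|\bar b\|_2\le\sqrt d$. Also $\|\theta^*\|_2\le\|b\|_2$, and Gaussian concentration gives
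$$\mathbb P(|\langle u,\theta^*\rangle|>t\|u\|_2)\le2e^{-t^2/2}. \tag{17}$$

*Step 3 (Part (a)).* Take $m=\lceil z/\Lambda_p\rceil$. We have $r_\delta(\|\cdot\|_2)\le3\sqrt d$, and (15) gives $r_\delta(\|\cdot\|_{(m)})\le C\sqrt{m\Lambda_p}$. By (2), (15) and (17), the set
$$\mathcal K=\{f:\|f\|_2\le C\Gamma\sqrt d,\ \|f\|_{(m)}\le C\Gamma\sqrt{m\Lambda_p}\}$$
contains $\widehat\theta$ with probability at least $0.9-2\delta$. If $m>1$, then $m\Lambda_p\le2z$. So (16) gives $D\le C\Gamma(\sqrt{dz}+N\sqrt{\Lambda_p})\le C\Gamma\sqrt{dz}$, and (14) proves (a).

*Step 4 (Part (b)).* Put $f=\widehat\theta/(3R)$. By (3), (17) and $R\ge\sqrt z$,
$$\mathbb P(|\langle u,f\rangle|>\|u\|_2)\le1.5\,\delta \tag{18}$$
for every fixed $u$. The same then holds for a random $u$ independent of $f$.

It follows that, for any fixed $u_1,\dots,u_l$ of norm at most one,
$$\mathbb P\Big\{\sum_{j=1}^l\langle u_j,f\rangle^2>Cl\Big\}\le2\delta. \tag{19}$$
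Indeed, take $u=\sum_jg_ju_j$ with independent standard normal $g_j$, so that $\mathbb E\|u\|_2^2\le l$. Given any $f$ in the event in (19), we have $|\langle u,f\rangle|>3\sqrt l\ge\|u\|_2$ with probability at least $3/4$, if $C$ is large. Now use (18).

Take $m=\lfloor z/(20\Lambda_p)\rfloor$, so that $|\mathcal U|\le e^{0.4z}$. Apply (18) on $\mathcal U$, and (19) to the standard basis. The set
$$\mathcal K=\{v:\|v\|_2\le CR\sqrt d,\ \|v\|_{(m)}\le6R\}$$
then contains $\widehat\theta$ with probability at least $1/2$. By (16), $D\le CR(\sqrt d+N/\sqrt m)\le CR\sqrt d$. Now (14) proves (b).

*Step 5 (Part (c)).* The bounds (18) and (19) used only (3), so they remain valid. For an integer $l\ge0$, let $F_l$ be the fraction of indices $j$ with $|\langle v_j,f\rangle|>2^{l+1}$. Let $u$ be the sum of $4^l$ vectors drawn uniformly and independently from $v_1,\dots,v_p$, with independent random signs.

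Condition on $f$ and on the drawn indices, and suppose that one of these indices is counted by $F_l$. By symmetry, $|\langle u,f\rangle|>2^{l+1}$ with probability at least $1/2$. By Markov's inequality, $\|u\|_2>2^{l+1}$ with probability at most $1/4$. Hence (18) implies
$$\mathbb E\{1-(1-F_l)^{4^l}\}\le6\delta.$$
On the event $\mathcal A=\{\sum_j\langle v_j,f\rangle^2\le Cp\}$ we have $4^lF_l\le C$, so the expression in braces is at least $c\,4^lF_l$. Thus $\mathbb E(F_lI_{\mathcal A})\le C\delta4^{-l}$, and
$$\mathbb E\Big\{I_{\mathcal A}\sum_j(|\langle v_j,f\rangle|-2)_+^{3/2}\Big\}\le Cp\sum_{l\ge0}2^{3l/2}\,\delta4^{-l}\le C\delta p.$$
By Markov's inequality and two applications of (19), with probability at least $0.9-4\delta\ge1/2$,
$$\|f\|_2\le C\sqrt d\quad\text{and}\quad\sum_j(|\langle v_j,f\rangle|-2)_+^{3/2}\le C\delta p.$$
Let $\mathcal K$ consist of $3R$ times the vectors with these two properties. For each such vector $f$, Young's inequality gives $|\langle f,\bar b\rangle|\le\sum_j(2|c_j|+|c_j|^3)+C\delta p$. So $D\le CR(\sqrt d+N+\delta p)$, and (14) proves (c). □

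### A.4 Proofs of Theorems 1 and 2

The upper bounds follow from Theorem 3 and from Chebyshev's inequality for the sample mean.

For the lower bounds we need unit vectors $v_1,\dots,v_p$ such that $V=v_J$, with $J$ uniform, satisfies
$$\mathbb EVV^\intercal=\mathbf I/d,\qquad(\mathbb E|\langle u,V\rangle|^q)^{1/q}\le A_q\|u\|_2/\sqrt d,$$
where $A_q\ge1$ depends only on $q$. For $q=2$, take the standard basis, so that $\Lambda_p=\Lambda$.

For $q>2$, let $l=2\lceil q/2\rceil$, and let $\sqrt d\,V$ have $l$-wise independent uniform signs as coordinates. To obtain these, evaluate a random polynomial of degree below $l$ at $d$ points of a field of characteristic two and size at most $2d$. Then apply a nontrivial additive character. This gives $p\le(2d)^l$, so $\Lambda_p\asymp\Lambda$ because $z\le d^{0.9}$. Khintchine's inequality gives the moment bound.

Fix $N\le d$. Given $b$, draw independent observations
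$$X_i=t\,I_i\operatorname{sign}(T_i)V_i,\qquad T_i=\langle V_i,b\rangle+g_i,\qquad t=\frac{\sqrt d\,(n/N)^{1/q}}{2A_q}.$$
Here $I_i\sim\text{Bernoulli}(N/n)$, $V_i=v_{J_i}$ and $g_i\sim N(0,1)$ are independent. Condition 1 holds for every $b$. With $\phi=2\Phi-1$,
$$\theta^*=\frac{\sqrt d\,\omega_n(N)}{2A_q}\,\mathbb E_V\{\phi(\langle V,b\rangle)V\}.$$
This is odd in $b$. It is 1-Lipschitz because $0\le\phi'\le1$ and $\omega_n(N)\le\sqrt d$.

The function $b\mapsto\mathbb E_V\{\langle V,b\rangle\phi(\langle V,b\rangle)\}$ has mean $1/\sqrt\pi$ and is $2/\sqrt d$-Lipschitz. For large $d$ it exceeds $1/4$ with probability at least $0.9$. So we may take $\omega=c\,\omega_n(N)$ in Lemma 1.

Let $\mathcal D$ consist of all $(I_i,J_i)$ and of the $T_i$ with $I_i=1$. It determines the sample. The posterior of $b$ is Gaussian with precision $\mathbf I+\sum_iI_iV_iV_i^\intercal$, and its mean satisfies
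$$\bar b=\sum_iI_i(T_i-\langle V_i,\bar b\rangle)V_i=\sum_jc_jv_j,\qquad c_j=\mathbb E\Big(\sum_{i:J_i=j}I_ig_i\,\Big|\,\mathcal D\Big).$$
The count $m_j=\sum_{i:J_i=j}I_i$ is binomial with mean $N/p\le1$. By Jensen's inequality, $\mathbb E(|c_j|+|c_j|^3)\le C\,\mathbb Em_j^2\le CN/p$. Thus (13) holds.

Lemma 1(a) with $N=\sqrt{dz/\Lambda_p}\asymp k$, together with (12), proves Theorem 1.

For Theorem 2 we have $p=d$. If $z\ge20\Lambda$, Lemma 1(b) with $N=k$ gives $(R^*)^2\gtrsim k$. Otherwise $k\le\sqrt{20d}$, and Lemma 1(c) with $N=\max(\sqrt d,\delta d)$ gives
$$(R^*)^2\gtrsim\min(\sqrt d,1/\delta)\gtrsim\min(k,1/\delta).$$
Combining either case with (12) completes the proof. □

## B Proofs of Results in Section 3

### B.1 Proof of Theorem 4

We make the reductions stated before Lemma 1. Put $h_i=\|x_i\|_2^2+d/n$ and $v_i=x_i/\sqrt{h_i}$. Then
$$\|v_i\|_2\le1,\qquad d/n\le h_i\le2,\qquad\sum_ih_i=2d,\qquad\sum_ih_iv_iv_i^\intercal=\mathbf I.$$
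Fix $N\le d$ and define
$$\lambda=\frac N{4d},\qquad\alpha_i=\frac{\lambda h_i}{2(1-\lambda h_i)}\in[\lambda h_i/2,\lambda h_i],\qquad\gamma=c\,\lambda^{1-1/q}(d/n)^{1/2-1/q}.$$
Let $\theta^*=\gamma b$. Given $b$, generate independently for each $i$
$$T_i=\langle v_i,b\rangle+g_i,\quad\pi_i=1-e^{-\alpha_i(1+T_i^2)},\quad I_i\mid T_i\sim\text{Bernoulli}(\pi_i),\quad Y_i=W_iI_i/\pi_i,$$
where $g_i\sim N(0,1)$ and $W_i=\gamma\sqrt{h_i}\,T_i$.

*Step 1 (Moments).* We have $\mathbb E(Y_i\mid b)=\mathbb E(W_i\mid b)=x_i^\intercal\theta^*$, and $W_i-x_i^\intercal\theta^*$ has $L_q$-norm at most $C\gamma$. Since $e^{-x}(1-e^{-x})^{1-q}\le Cx^{1-q}$ for $x>0$,
$$\mathbb E(|Y_i-W_i|^q\mid T_i)\le\frac{2|W_i|^q(1-\pi_i)}{\pi_i^{q-1}}\le\frac{C\gamma^qh_i^{q/2}|T_i|^q}{\{\lambda h_i(1+T_i^2)\}^{q-1}}\le C\gamma^q\lambda^{1-q}(d/n)^{1-q/2}.$$
The last step uses $q\ge2$. For small $c$, Condition 2 therefore holds for every $b$, and $\gamma\le1$.

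Moreover, $\langle\theta^*,b\rangle\ge\gamma d/2$ with probability at least $0.9$, and $\gamma\sqrt d\asymp\omega_n(N)$. So we may take $\omega\asymp\omega_n(N)$ in Lemma 1.

*Step 2 (The posterior).* Let $\mathcal D$ consist of all $I_i$ and of the $T_i$ with $I_i=1$. It determines $Y$. As a function of $b$, an index with $I_i=1$ contributes a factor proportional to $\exp\{-(T_i-\langle v_i,b\rangle)^2/2\}$ to the likelihood. An index with $I_i=0$ contributes
$$\mathbb E(1-\pi_i\mid b)\propto\exp\Big(-\frac{\alpha_i\langle v_i,b\rangle^2}{1+2\alpha_i}\Big)=\exp\{-\lambda h_i\langle v_i,b\rangle^2/2\}.$$
The posterior is therefore Gaussian, with precision
$$(1+\lambda)\mathbf I+\sum_iI_i(1-\lambda h_i)v_iv_i^\intercal\succeq\mathbf I.$$
This matrix maps $\bar b$ to $\sum_iI_iT_iv_i$. Hence $\bar b=\sum_ic_iv_i$, where
$$c_i=\frac{I_i}{1+\lambda}\,\mathbb E(g_i+\lambda h_i\langle v_i,b\rangle\mid\mathcal D).$$
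By Jensen's inequality and $\pi_i\le\alpha_i(1+T_i^2)$,
$$\mathbb E(|c_i|+|c_i|^3)\le C\alpha_i\,\mathbb E\big\{(1+T_i^2)(1+|g_i|+|\langle v_i,b\rangle|)^3\big\}\le C\lambda h_i.$$
Summing over $i$ gives (13) with $p=n$.

*Step 3 (Conclusion).* Lemma 1(a) with $N=k_n$, together with (12), proves (i). If $\delta n>d$, part (ii) follows from (12). Otherwise apply Lemma 1(c) with $N=\max(\sqrt d,\delta n)$ to obtain $R^*(\mathbf X)^2\gtrsim d/N$. □

### B.2 Proof of Theorem 5

With $\xi_i=\varepsilon_ix_i$, we have $Z_i=\mathbf B_i\theta^*+\xi_i$, $0\preceq\mathbf B_i\preceq h\mathbf I$ and $\sum_i\mathbf B_i=\mathbf I$. Also $\sum_i\mathbb E\langle u,\xi_i\rangle^2\le1$ for every unit $u$. Section A.2 therefore applies with $q=2$ and gives the ratio $C(1+\sqrt{k/z})$.

If $n\le d^A$ and $z\le d^{0.9}$, then both $\Lambda$ and $\log(e+n/z)$ are of order $\log d$, and $d/(z\log d)\gtrsim1$. Theorem 4(i) gives the matching lower bound. □
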